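# Causal identification in continuous time when the information drift is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a continuous-time treatment is usually identified by assuming that knowledge of the untreated outcome trajectory would not change the canonical decomposition of the treatment. We ask what is identified if this knowledge may change the decomposition in any way, provided that a decomposition still exists and that jump times keep an intensity. For time-invariant linear effects, we show that the step response is identified up to the Cameron–Martin space associated with a bound on the spectrum of the untreated outcome. The result needs no Gaussianity, stationarity, moment conditions or bound on the strength of confounding. It gives the exact identified set for stationary Gaussian and Brownian outcome noise. When the untreated outcome is an arbitrary square-integrable trajectory, the possible ambiguities are exactly those in the Wiener algebra. When it is smooth enough, compartment models are point-identified. For time-varying kernels and square-integrable drifts, the corresponding boundary is the trace class, and beyond it an individual effect can be recovered from one subject.

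## 1 Introduction

Drug concentrations, pollutant levels and prices fluctuate at all time scales, and sensors now record much of this variation. The forces that move such exposures often move the outcome as well, and many of them go unrecorded.

Most continuous-time identification theory excludes unmeasured confounding by assumption (e.g. Lok, 2008; Ryalen et al., 2026). Sun and Crawford (2022) express the assumption through an enlargement of filtration. They add the whole baseline potential outcome trajectory to the observed history and require *No Information Drift* (NID): the treatment must have the same canonical decomposition in both filtrations.

NID contains two assertions. The first is that the treatment has a decomposition in the enlarged filtration. The second is that this decomposition equals the observable one. In discrete time the first assertion is automatic, but in continuous time it is a restriction. **How much of the causal effect does the first assertion identify on its own?**

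Several literatures suggest that something survives. Realized regression reads a contemporaneous slope from a quadratic covariation (Barndorff-Nielsen and Shephard, 2004). Regression discontinuity in time uses a jump at the moment of treatment (Hausman and Rapson, 2018). Abbring and van den Berg (2003) exploit random treatment timing in mixed proportional hazard models. A different route requires an instrument (Pennig et al., 2026).

The closest work is Datta and Stein (2025), who study a scalar slope between confounded Gaussian random fields. On the line, their slope is estimable if the exposure is less than half a derivative smoother than the confounder and the cross-covariance is sufficiently smooth. Their conditions are sharp in standard covariance families except at a boundary point, and their estimator extends to certain nonstationary and non-Gaussian fields.

In this paper the unknown is an entire response function. The treatment may jump, have stochastic volatility and react to past outcomes, and its drift may depend on future untreated outcomes in an arbitrary, even singular, way. Theorem 1 bounds the identified set by one spectral integral. Theorem 2 shows that the bound is attained, so it also decides the boundary cases in our model. Theorem 3 treats time-varying kernels.

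### 1.1 Setting and notation

On $[0,T]$ we observe a scalar càdlàg treatment $W$, an outcome $Y$ with square-integrable paths, and possibly càdlàg covariates $Z$. The factual filtration $\mathbb F$ is generated by $W$, $Z$ and $\int_0^\cdot Y_s\,ds$. The potential outcome under a plan $w$ is $Y^w$, and $Y^0$ is the *baseline*. The counterfactual filtration $\mathbb G$ is generated by $\mathscr F_t\vee\sigma(Y^0)$. All filtrations are augmented to satisfy the usual conditions.

We write $\hat d(\omega)=\int d(t)e^{-i\omega t}dt$, and $H^r$ for the $L^2$ Sobolev space of order $r$. The variation measure of a finite variation process $A$ is $|A|$.

### 1.2 Informal motivation

Suppose that $Y=Y^0+\theta W$, with $W$ and $Y^0$ continuous. In $\mathbb G$ the path $Y^0$ is known at time zero. If $W$ is a $\mathbb G$-semimartingale, the left and right Riemann sums for $\int Y^0dW$ therefore have the same limit. Their difference is the covariation of $Y^0$ and $W$, so
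$$\theta=[Y,W]_T/[W]_T$$
whatever the drift may be.

An effect that builds up gradually leaves no covariation. Heuristically, an error $d$ in the step response has size $|\hat d(\omega)|$ at frequency $\omega$, while a baseline with spectral density $f$ has size $f(\omega)^{1/2}$. A drift that imitates the error needs energy of order $\int|\hat d|^2/f$.

This heuristic is incomplete, because a semimartingale may have a drift of infinite energy. The proof uses bounded test processes on short intervals, against which a drift can contribute no more than its variation.

### 1.3 More setting and notation

**Assumption 1 (Setting).** $W$ is an $\mathbb F$-semimartingale with finitely many jumps. The continuous part of $[W]$ is $\int v_s\,ds$, where $v$ is predictable and bounded along almost every path.

In any filtration in which $W$ is a semimartingale, we can then write $W=W_0+N+A$. Here $N$ is a continuous local martingale with $[N]=\int v_s\,ds$, and $A$ has finite variation and contains the jumps.

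We call $W$ *admissible* in a filtration if it is a semimartingale there and the process counting its jumps has an absolutely continuous compensator. Admissibility is preserved by:

- passing to a smaller filtration to which $W$ is adapted (Stricker, 1977; Janson et al., 2011);
- an absolutely continuous change of measure (Jacod and Shiryaev, 2003, III.3);
- adding independent information at time zero.

An even Borel function $f>0$ is *moderate* if $f(\omega+\eta)\le C(1+|\eta|)^qf(\omega)$ for some $C,q>0$. A moderate $f$ is an *envelope* for a process $U$ if there is a probability $\mathbb Q\sim\mathbb P$ such that
$$\mathbb E_{\mathbb Q}\Big|\int_0^T\kappa(t)U_te^{-int}dt\Big|^2\le C_\kappa f(n)\qquad\text{for all }\kappa\in C_c^\infty(0,T),\ n\in\mathbb Z. \tag{1}$$

**Proposition 1 (Envelopes).**

(i) A moderate $f$ is an envelope for any process whose law is absolutely continuous with respect to that of a centered stationary process with spectral density $f$.

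(ii) The function $(1+\omega^2)^{-1}$ is an envelope for every semimartingale.

(iii) Every process with paths in $H^r(0,T)$, $r\ge0$, has an envelope with $\int(1+|\omega|)^{2r}f<\infty$.

Proofs omitted from the text are in Appendix A. With the convention $0/0=0$, define
$$\mathcal H_f=\Big\{d:\int\frac{|\hat d|^2}{f}<\infty\Big\},\qquad \mathcal A^r=\Big\{d:\int(1+|\omega|)^r|\hat d|<\infty\Big\}.$$
The space $\mathcal A^0$ is the Wiener algebra. For integrable $f$, the restrictions of $\mathcal H_f$ to $[0,T]$ form the Cameron–Martin space of the stationary Gaussian process with spectral density $f$. That is, they are the shifts that turn its law into an equivalent one (Ibragimov and Rozanov, 1978, Chap. III).

## 2 Examples

### 2.1 Example 1: Discrete-time treatment

A treatment that changes only at finitely many fixed times is a semimartingale in every filtration to which it is adapted. The existence of a decomposition then excludes no candidate effect. Such a treatment has no jump intensity, so it falls outside our results.

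### 2.2 Example 2: An Ornstein–Uhlenbeck system

In Example 2 of Sun and Crawford (2022), $(Y,W,Z)$ solves a linear stochastic differential equation. A Brownian motion $B^1$ drives $Y$ and $Z$, and an independent $B^2$ drives $W$. We take the noise coefficients to be nonzero. NID holds, and $Y_t^w-Y_t^0=\int_0^t\gamma(t-s)w_s\,ds$ for a smooth $\gamma$. In their simulation, $\gamma$ is a sum of two exponentials.

### 2.3 Example 3: Treatment assigned with foresight

Let $Y^0$ be a centered stationary Gaussian process with spectral density $(1+\omega^2)^{-\nu-1/2}$, $\nu>0$, and let there be no covariates. Given $Y^0$, the treatment is either a Brownian motion with a bounded drift or a counting process with a bounded positive intensity. The drift or intensity may be any function of the past treatment and the *entire* path $Y^0$. NID generally fails.

## 3 Definition of identification

A causal parameter is *compatible* with the data if some data generating process satisfying the assumptions has that parameter and produces the observed $(W,Y,Z)$. The *identified set* $\Gamma_I$ consists of all compatible parameters. A parametric family is *point-identified* if all its members in $\Gamma_I$ define the same effects on $[0,T]$.

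## 4 Identification assumptions

### 4.1 Arbitrary Information Drift (AID)

**Assumption 2 (AID).** $W$ is admissible in $\mathbb G$.

For a continuous treatment, AID says only that the $\mathbb G$-canonical decomposition exists. It allows every information drift in the sense of Ankirchner et al. (2006), as well as singular drifts. NID implies AID for continuous treatments and for counting processes with an $\mathbb F$-intensity.

AID is still a substantive assumption. It fails if the baseline shares Brownian noise with the treatment, or if it determines the exact time of a jump.

### 4.2 Linear Structural Model (LSM)

Fix $0\le L<T$. Let $\Gamma$ be the set of right-continuous, compactly supported functions of bounded variation that vanish on $(-\infty,0)$ and are $C^\infty$ on $(L,\infty)$. Values beyond $T$ play no role. For $g\in\Gamma$, put
$$\tau_t(w;g)=\int_{[0,t]}w_{t-u}\,dg(u),\qquad\text{so that}\qquad \tau_t(W;g)=W_0g(t)+\int_{(0,T]}g(t-u)\,dW_u.$$
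Thus $g$ is the response to a unit step in treatment.

**Assumption 3 (LSM).** For some $g_0\in\Gamma$, we have $Y^w=Y^0+\tau(w;g_0)$ for all plans $w$, and $Y=Y^0+\tau(W;g_0)$.

Each candidate $g$ determines its own baseline. Hence $g\in\Gamma_I$ exactly when $W$ is admissible in $\mathbb F$ enlarged by the path $Y-\tau(W;g)$. If $g_0$ is identified and $Y_T^0$ is integrable, then so is the counterfactual mean identified, through
$$\mathbb E[Y_T^w]=\mathbb E[Y_T-\tau_T(W;g_0)]+\tau_T(w;g_0).$$

### 4.3 Continuous-Time Positivity (CTP)

**Assumption 4 (CTP).** With positive probability, $[W]$ is not constant on $(0,T-L)$.

This is the positivity condition CTP-A of Sun and Crawford, imposed early enough that lags up to $L$ can be observed.

## 5 Identification results

### 5.1 Main identification result

**Theorem 1 (Main).** *Under Assumptions 1 to 4, let $f$ be an envelope for the true baseline $Y^0$. Then every $g\in\Gamma_I$ satisfies*
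$$\int\frac{|\hat g(\omega)-\hat g_0(\omega)|^2}{f(\omega)}\,d\omega<\infty .$$

*Remark 1.* The envelope describes only the true baseline. No smoothness is imposed on the baselines of competing explanations.

*Remark 2.* Suppose one subject received a unit step, and $g$ were observed in Gaussian noise with spectrum $f$. Two responses could be told apart with certainty exactly when their difference lay outside $\mathcal H_f$. By Theorem 1, confounded observational data also separate every such pair.

**Proof of Theorem 1.** Let $g\in\Gamma_I$, and put $d=g_0-g$, $U=Y^0$ and $U'=U+\tau(W;d)$. Let $\mathbb G'$ be $\mathbb F$ enlarged by $U'$. Write $W=W_0+N+A$ in $\mathbb G$ and $W=W_0+N'+A'$ in $\mathbb G'$. We assume that $d\notin\mathcal H_f$ and derive a contradiction.

The events $\Omega_c=\{\sup v\le c\}$ exhaust $\Omega$ up to a null set. In all moment bounds we replace $N$ by $\int 1\{v\le c\}\,dN$, which equals $N$ on $\Omega_c$. Constants may depend on $c$.

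**(1) We first select frequencies at which $d$ has a common limiting shape.** This step adapts the idea of localization at infinity (Hörmander, 1983, Vol. II).

For $n\in\mathbb Z$, let $x_n=\max_{|\omega-n|\le1/2}|\hat d(\omega)|$. The sequence is bounded, and it is positive because $\hat d$ is entire and nonzero. Since $f$ is moderate, $\sum x_n^2/f(n)=\infty$.

Put $p=q+1$, and call $n$ a *peak* if $x_{n+l}\le(1+|l|)^px_n$ for all $l$. Given any $n$, a maximizer $n'$ of $x_{n'}(1+|n'-n|)^{-p}$ is a peak, and
$$\frac{x_n^2}{f(n)}\le C(1+|n'-n|)^{q-2p}\,\frac{x_{n'}^2}{f(n')}.$$
The series therefore diverges over the peaks. It still diverges over the set $\mathcal P$ of peaks with $x_n^2/f(n)\ge(1+n^2)^{-1}$. With $a_n=\min\{1,x_n^2/f(n)\}$, we have $\sum_{\mathcal P}a_n=\infty$.

For $n\in\mathcal P$, set $\delta_n(t)=d(t)e^{-int}/x_n$. These functions have a common compact support and satisfy $|\hat\delta_n(\omega)|\le C(1+|\omega|)^p$. They are therefore relatively compact in $H^{-p-2}(\mathbb R)$. By a finite covering argument, there is a distribution $\delta$ such that $\sum\{a_n:n\in\mathcal P,\ \delta_n\in O\}=\infty$ for every neighborhood $O$ of $\delta$.

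We have $\delta\ne0$, because $\max_{|\omega|\le1/2}|\hat\delta|=1$. We also have $\operatorname{supp}\delta\subset[0,L]$, because $d$ is smooth outside $[0,L]$ and $1/x_n$ grows at most polynomially on $\mathcal P$.

For each $j\ge1$, choose a finitely supported probability vector $\pi=\pi^{(j)}$ on $\{n\in\mathcal P:\|\delta_n-\delta\|_{H^{-p-2}}<1/j\}$ with $\pi_n\le a_n/j$. Then
$$\sum_n\pi_n^2\le\frac1j,\qquad \sum_n\pi_n^2\,\frac{f(n)}{x_n^2}\le\frac1j. \tag{2}$$

**(2) We next construct a filter that is local in time.** Let $I$ be a closed interval of length $h\le1$ whose concentric triple $\tilde I$ lies in $(s_0,T-L)$, where $s_0>0$. Let $b$ be continuous, with $0\le b\le1$, $b=1$ on $I$, and $b=0$ off $\tilde I$.

We claim that $b$ is a uniform limit on $[s_0,T]$ of functions $u\mapsto\langle\delta,\kappa(\cdot+u)\rangle$ with complex $\kappa\in C_c^\infty(0,T)$. If a nonzero complex measure $\mu$ on $[s_0,T]$ annihilates all these functions, then $\delta*\mu$ vanishes on $(-\infty,T)$. The Titchmarsh convolution theorem for compactly supported distributions (Hörmander, 1983, Theorem 4.3.3) states that
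$$\min\operatorname{supp}(\delta*\mu)=\min\operatorname{supp}\delta+\min\operatorname{supp}\mu .$$
So $\mu$ is supported in $[T-L,T]$ and annihilates $b$. The claim follows from the Hahn–Banach theorem.

Choose approximants $\kappa_j$, and put $b_n(u)=\langle\delta_n,\kappa_j(\cdot+u)\rangle$. By letting $\kappa_j$ change slowly enough with $j$, we obtain
$$C_{\kappa_j}/j\to0,\qquad \varepsilon_j:=\max_{n:\pi_n>0}\ \sup_{[s_0,T]}|b_n-b|\to0 .$$
For a fixed $M\ge1$, define
$$K_jy(s)=M\operatorname{Re}\sum_n\frac{\pi_n}{x_n}e^{ins}\int_0^T\kappa_j(t)y(t)e^{-int}dt,$$
$$V=K_jU,\qquad V'=K_j\{U'-\tau(W_{\cdot\wedge s_0};d)\}.$$
The random trigonometric polynomial $V$ is $\mathscr G_0$-measurable, and $V'$ is $\mathscr G'_{s_0}$-measurable. By Fubini's theorem, $V'=V+R$, where
$$R_s=M\operatorname{Re}\sum_n\pi_ne^{ins}\xi_n,\qquad \xi_n=\int_{(s_0,T]}b_n(u)e^{-inu}\,dW_u .$$
Split $\xi_n=\xi_n^N+\xi_n^A$ according to $dW=dN+dA$. A continuous martingale with bounded quadratic variation is sub-Gaussian. Hence, for large $j$ and all $k\ge2$,
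$$\|\xi_n^N\|_{L^k}\le C\sqrt{kh},\qquad |\xi_n^A|\le|A|(\tilde I)+\varepsilon_j|A|([0,T]). \tag{3}$$
We have $\|\sum z_ne^{in\cdot}\|_{L^2(0,T)}^2\le C\sum|z_n|^2$ for any coefficients $z_n$. Together with (1), (2) and (3), this gives
$$V,\ R,\ V'\longrightarrow0\quad\text{in }L^2(0,T),\text{ in probability, as }j\to\infty. \tag{4}$$

**(3) Suppose that $W$ jumps in $(0,T-L)$ with positive probability.** Let $S$ be its first jump time, and take $M=1$. Choose $c,\epsilon,s_0,h_0>0$ such that the event
$$E=\Omega_c\cap\big\{s_0+h_0\le S\le T-L-h_0,\ \ |\Delta W_S|>3\epsilon,\ \ |A|(\{u:0<|u-S|\le h_0\})<\epsilon\big\}$$
has positive probability. For every small $h<h_0/2$, some interval $I$ as in step (2) satisfies $\mathbb P(E,\,S\in I)\ge h\,\mathbb P(E)/(2T)$. On this event,
$$|R_S|\ge2\epsilon-\sum_n\pi_n|\xi_n^N|-\varepsilon_j|A|([0,T]).$$

Let $\lambda$ be the $\mathbb G$-intensity of the jumps. The sum of $1\wedge|V_s|$ over the jump times in $I$ has compensator $\int_I(1\wedge|V_s|)\lambda_s\,ds$, which tends to zero in probability by (4). Lenglart's inequality gives $V_S1\{S\in I\}\to0$ in probability. The same argument in $\mathbb G'$ applies to $V'$, so $R_S1\{S\in I\}\to0$ in probability. Using (3) with $k=4$, we get
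$$\frac{h\,\mathbb P(E)}{2T}\le\liminf_j\mathbb P\Big(\sum_n\pi_n|\xi_n^N|>\epsilon\Big)\le\frac{Ch^2}{\epsilon^4}.$$
This is false for small $h$.

**(4) Otherwise, CTP implies that $[N]$ increases on $(0,T-L)$ with positive probability.** By Lebesgue's differentiation theorem and Fubini's theorem, we can choose a deterministic $s_*\in(0,T-L)$ at which $[N]$, $|A|$ and $|A'|$ almost surely have finite derivatives $v_*$, $a_*$ and $a_*'$, with $\mathbb P(v_*>0)>0$. Take $s_0=s_*/2$ and $I=[s_*,s_*+h]$.

Since $V'$ is smooth, the integrals of $\sin V'$ against $N$ and $N'$ are defined pathwise. The second is also an Itô integral in $\mathbb G'$, so it tends to zero in probability by (4). As $N-N'=A'-A$,
$$\Big|\int_I\sin(V+R)\,dN\Big|\le|A|(I)+|A'|(I)+o_{\mathbb P}(1)\qquad(j\to\infty). \tag{5}$$
The Taylor series in $R$ converges in $C^1(I)$. The integral in (5) therefore equals $\sum_{m\ge0}J_m/m!$, where
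$$J_m=\int_I\sin(V+m\pi/2)\,R^m\,dN .$$
By (4), $J_0\to0$ in probability.

Expanding $R^m$ expresses $J_m/M^m$ as a deterministic convex combination of products. Each product has $m$ factors of the form $\xi_n$ or $\bar\xi_n$. It has one further factor $\int_I\phi\,dN$, where $\phi$ is $\mathscr G_0$-measurable and $|\phi|\le1$. This factor is an Itô integral in $\mathbb G$, with $L^2$ norm at most $C\sqrt h$.

Let $E_{h,j}=\{|A|(\tilde I)+\varepsilon_j|A|([0,T])\le h^{3/4}\}$. Its probability tends to one as $j\to\infty$ and then $h\to0$. By (3) and Hölder's inequality,
$$\sum_{m\ge2}\frac{\mathbb E[|J_m|;E_{h,j}]}{m!}\le C\sqrt h\sum_{m\ge2}\frac{(CM\sqrt{mh})^m}{m!}\le C_Mh^{3/2}.$$

It remains to evaluate $J_1$. On $E_{h,j}$, the terms containing $\xi_n^A$ contribute at most $C_Mh^{5/4}$ in $L^1$. In the other terms, replacing $\cos V$ by $1$ costs $o(1)$ in $L^1$, by (3), (4) and the Itô isometry. Itô's product formula evaluates what is left:
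$$M\operatorname{Re}\sum_n\pi_n\xi_n^N\int_Ie^{ins}dN_s=M\int_I\operatorname{Re}\sum_n\pi_nb_n\,d[N]+\int_0^T\!\!\int_0^s\{k(s,u)+k(u,s)\}\,dN_u\,dN_s,$$
where
$$k(s,u)=M1_I(s)1_{(s_0,T]}(u)\operatorname{Re}\sum_n\pi_ne^{in(s-u)}b_n(u).$$
The first term on the right tends to $M[N](I)$. The second has second moment at most $C\iint k^2\le C_M/j$, by (2).

Substituting these estimates in (5) gives, on $\Omega_c$,
$$M[N](I)\le|A|(I)+|A'|(I)+\rho_{h,j},\qquad \lim_{h\to0}\limsup_{j\to\infty}\mathbb P(|\rho_{h,j}|>h)=0 .$$
Divide by $h$ and pass to the limit. Then $Mv_*\le a_*+a_*'+1$ almost surely on $\Omega_c$. Since $M$ and $c$ are arbitrary, $v_*=0$ almost surely, which is a contradiction. ∎

### 5.2 Sharpness and point identification

The next result gives two classes of models in which confounding can imitate everything that Theorem 1 leaves open.

**Theorem 2 (Sharpness).** *Let Assumptions 1, 3 and 4 hold.*

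*(a) Suppose the law of $(Y^0,W,Z)$ is absolutely continuous with respect to a law under which $Y^0$ is centered stationary Gaussian with spectral density $f$, $Y^0$ is independent of $(W,Z)$, and $W$ is admissible in the filtration of $(W,Z)$. Then AID holds and $\Gamma_I\supseteq\Gamma\cap(g_0+\mathcal H_f)$, with equality if $f$ is moderate.*

*(b) Suppose $W$ is admissible in a filtration $\mathbb H\supseteq\mathbb F$ in which*
$$Y_t^0=Y_0^0+\int_0^t\beta_s\,ds+\sigma B_t .$$
*Here $B$ is an $\mathbb H$-Brownian motion with $[W,B]=0$, $\sigma\ne0$ is constant, and $\beta$ is progressive with $\int_0^T\beta^2<\infty$ almost surely. Then AID holds and $\Gamma_I=\Gamma\cap(g_0+H^1(\mathbb R))$.*

If only the smoothness of the baseline is known, the possible ambiguities can also be described exactly.

**Corollary 1 (Wiener algebra).** *Let $r\ge0$, and let Assumptions 1 to 4 hold.*

*(i) If $Y^0$ has paths in $H^r$, then $\Gamma_I\subseteq g_0+\mathcal A^r$.*

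*(ii) For every $g\in\Gamma\cap(g_0+\mathcal A^r)$, there is a baseline with paths in $H^r$, independent of the same $(W,Z)$, for which $g\in\Gamma_I$.*

*Remark 3.* The case $r=0$ places no further restriction on the baseline. Functions in $\mathcal A^0$ are continuous, so the location and size of every jump of $g_0$ are always identified.

**Corollary 2 (Compartment models).** *Let Assumptions 1 to 4 hold with $L=0$. Suppose the effect is known to be $\int_0^t\gamma(t-s)w_s\,ds$, where $\gamma$ is a linear combination of at most $m$ exponentials with unknown rates and coefficients. If $Y^0$ has paths in $H^{2m}$, then $\gamma$ is point-identified. The order $2m$ cannot be lowered.*

**Example 2 (Continued).** Theorem 2(b) applies with $B=B^1$. Since $g_0\in H^1$, we get $\Gamma_I=\Gamma\cap H^1$, which contains both $0$ and $-g_0$. In this example, even the sign of the effect rests on the second assertion in NID.

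With the same outcome noise, consider instead a step response that equals $\theta u^\varrho$ for small $u>0$ and is smooth afterwards. Then $\theta$ is identified if $0\le\varrho\le1/2$, and it is entirely unrestricted if $\varrho>1/2$.

**Example 3 (Continued).** Girsanov's theorem verifies the hypothesis of Theorem 2(a). For both kinds of treatment,
$$\Gamma_I=\Gamma\cap(g_0+H^{\nu+1/2}).$$
The coefficient in the cumulative dose model $\theta\int_0^tw_s\,ds$ is therefore identified exactly when $\nu\ge1$. By the calculation in Appendix A.3, a two-exponential kernel is point-identified when $\nu\ge4$. These conclusions hold although the decision maker knows the whole untreated trajectory.

### 5.3 An operator aspect of Corollary 1

A convolution operator on a circle is trace class exactly when its kernel has an absolutely convergent Fourier series. This suggests a version of Corollary 1 for the time-varying kernels $\gamma(s,t)$ that Sun and Crawford allow. We prove one under a stronger condition on the drift.

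Let $g_s$ be the known response to a unit step at time $s$. We assume that $g_s$ vanishes before $s$, and that $s\mapsto g_s$ is bounded and measurable into $H^r(0,T)$. Let
$$Y=Y^0+\theta\int_0^Tg_s\,dW_s .$$
The operator $D\phi=\int\phi(s)g_s\,ds$ from $L^2$ to $H^r$ is Hilbert–Schmidt. Write $D\phi_j=\lambda_je_j$ for its singular value decomposition, and put $\zeta_j=\int\phi_j\,dW$.

**Theorem 3 (Trace class).** *Let Assumption 1 hold, with $W$ continuous, $W_0=0$, and $v$ bounded away from zero along almost every path.*

*(i) Suppose that $\sum\lambda_j=\infty$, that $Y^0$ has paths in $H^r$, and that $W$ is a $\mathbb G$-semimartingale whose drift has an almost surely square-integrable density. Then*
$$\hat\theta_n:=\frac{\sum_{j\le n}\langle Y,e_j\rangle_{H^r}\,\zeta_j}{\sum_{j\le n}\lambda_j\zeta_j^2}=\theta+O_{\mathbb P}\Big(\frac1{\sum_{j\le n}\lambda_j}\Big).$$
*This holds even if $\theta$ is a subject-specific random variable.*

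*(ii) Suppose that $\sum\lambda_j<\infty$, and that $W$ has such a drift in the filtration of $(W,Z)$. Then there is a baseline with paths in $H^r$ for which every constant $\theta$ is compatible with the data and with the drift condition in (i).*

The estimator uses one subject. It needs no covariates and no model for the treatment.

## 6 Discussion

The two assertions in NID identify different parts of a linear effect. The existence of the counterfactual decomposition determines the response up to a Cameron–Martin space. Equality of the two decompositions is needed only within that space. Depending on the smoothness of the baseline, a parametric effect may lie entirely on either side of this division.

The results use the finest time scales. Discrete sampling and measurement error will limit what can be estimated, and we have not quantified this. We have also assumed an additive linear effect and a scalar treatment with finitely many jumps.

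Two questions remain open. First, for $r\le1/2$ the baseline constructed in Corollary 1(ii) need not be càdlàg, and requiring càdlàg paths might narrow the ambiguity. Second, the intensity condition could be weakened to total inaccessibility of the jump times. Davis and Monroe (1984) showed that adding a small, randomly started square-root signal to Brownian motion gives a law that is absolutely continuous with respect to Wiener measure. This suggests that the case $\varrho=1/2$ would then change.

## Appendix A: Proofs

We use the following fact: a semimartingale on $[0,T]$ is, under some equivalent probability, the sum of a square-integrable martingale and a process of square-integrable variation (Dellacherie and Meyer, 1982, VII.58). Under that probability, its integrals of functions bounded by one have uniformly bounded second moments.

### A.1 Proof of Proposition 1

(i) Under the stationary law, the left side of (1) is a constant times $(|\hat\kappa|^2*f)(n)$. This is at most $C_\kappa f(n)$ because $f$ is moderate. If the actual law has density $\ell$ with respect to the stationary one, choose $\mathbb Q$ so that this density becomes proportional to $1\wedge\ell$.

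(ii) For $n\ne0$, the integral in (1) equals $(in)^{-1}\int e^{-int}d(\kappa U)_t$. Apply the fact above to $U$, which also covers $n=0$.

(iii) Extend $U$ to a real $\tilde U\in H^r(\mathbb R)$ by a bounded linear operator. Take $d\mathbb Q/d\mathbb P$ proportional to $(1+\|U\|_{H^r}^2)^{-1}$, and put
$$F(\omega)=\mathbb E_{\mathbb Q}|\widehat{\tilde U}(\omega)|^2,\qquad k(\omega)=(1+|\omega|)^{-2r-2},\qquad f=F*k+k .$$
Then $f$ is moderate and $\int(1+|\omega|)^{2r}f<\infty$. By the Cauchy–Schwarz inequality, the left side of (1) is at most $C_\kappa(|\hat\kappa|*F)(n)\le C'_\kappa f(n)$. ∎

### A.2 Proof of Theorem 2

In (b), set $f=(1+\omega^2)^{-1}$, so that $\mathcal H_f=H^1$. In both parts it suffices to show that every $g\in\Gamma$ with $d=g_0-g\in\mathcal H_f$ is compatible. The choice $g=g_0$ then gives AID, and the reverse inclusions follow from Theorem 1 and Proposition 1.

The path $X=\tau(W;d)$ is the restriction to $[0,T]$ of a function with Fourier transform
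$$\hat d(\omega)\Big(W_0+\int_0^Te^{-i\omega u}dW_u\Big).$$
By the fact above and Tonelli's theorem, this function lies in $\mathcal H_f$ almost surely, under any law that makes $W$ a semimartingale. The baseline associated with $g$ is $U'=Y^0+X$.

(a) We follow the change-of-measure approach to initial enlargement (Jacod, 1985). Under the reference law, $X$ is a function of $W$ with values in the Cameron–Martin space of $Y^0$. The conditional law of $U'$ given $(W,Z)$ is therefore equivalent to the law of $Y^0$.

It follows that the actual law of $(U',W,Z)$ is absolutely continuous with respect to the reference product law. Under that product law, $W$ is admissible in the filtration of $(W,Z)$ enlarged by $U'$. The same then holds under the actual law. This filtration is $\mathbb F$ enlarged by $U'$, because $Y=U'+\tau(W;g)$.

(b) The process $X$ is adapted and has paths in $H^1$. So $U'$ has the same form as $Y^0$, with another drift $\beta'$ that is almost surely square-integrable.

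Let $\beta^n$ equal $\beta'$ until $\int_0^t\beta'^2$ reaches $n$, and zero afterwards. By Novikov's criterion, there is $\mathbb Q_n\sim\mathbb P$ under which $B^n=B+\sigma^{-1}\int\beta^n$ is an $\mathbb H$-Brownian motion.

Let $\Lambda$ be either the continuous $\mathbb H$-martingale part of $W$ or its compensated jump counter, stopped so as to be bounded. Since $[\Lambda,B]=0$, it remains a martingale under $\mathbb Q_n$. For a bounded functional $\Phi$ of $B^n$, the martingale $\mathbb E_{\mathbb Q_n}[\Phi\mid\mathscr H_t]$ is a constant plus an integral against $B^n$. Its product with $\Lambda$ is therefore a martingale, and
$$\mathbb E_{\mathbb Q_n}[\Phi\,1_E(\Lambda_t-\Lambda_s)]=0\qquad\text{for }s<t,\ E\in\mathscr H_s .$$
Thus $W$ is admissible under $\mathbb Q_n$ in $\mathbb H$ enlarged by $B^n$.

The same holds under $\mathbb P(\cdot\mid E_n)$, where $E_n=\{n-1\le\int_0^T\beta'^2<n\}$, whenever $\mathbb P(E_n)>0$. On $E_n$ we have $U'=U_0'+\sigma B^n$. Enlarge $\mathbb H$ at time zero by $U'$ and the partition $(E_n)$. The decompositions on the events $E_n$ paste together, so $W$ is admissible in this filtration under $\mathbb P$. Finally, pass to the smaller filtration generated by $\mathbb F$ and $U'$. ∎

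### A.3 Proofs of Corollaries 1 and 2

For Corollary 1(i), take the envelope from Proposition 1(iii). If $g\in\Gamma_I$ and $d=g_0-g$, Theorem 1 gives
$$\int(1+|\omega|)^r|\hat d|\le\Big(\int\frac{|\hat d|^2}{f}\Big)^{1/2}\Big(\int(1+|\omega|)^{2r}f\Big)^{1/2}<\infty .$$

For Corollary 1(ii), take an independent stationary Gaussian baseline with spectral density $f=(1+|\omega|)^{-r}|\hat d|$. Both integrals on the right of the last display then equal $\int(1+|\omega|)^r|\hat d|$, which is finite. So $d\in\mathcal H_f$ and the baseline has paths in $H^r$. Apply Theorem 2(a).

For Corollary 2, let $d$ be the difference of two step responses in the family that are distinct on $[0,T]$. Then $d(0)=0$, and on $[0,T]$ the derivative $d'$ is a nonzero combination of at most $2m$ exponentials. Let $k$ be the least order with $d^{(k)}(0+)\ne0$. Invertibility of the Vandermonde matrix gives $k\le2m$. The value $k=2m$ is attained by taking $2m$ distinct rates, solving $2m-1$ homogeneous equations for the coefficients, and splitting the terms between two kernels.

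Integration by parts gives $|\hat d(\omega)|\asymp|\omega|^{-k-1}$ at infinity. Hence $d\in\mathcal A^r$ exactly when $k>r$, and $d\in H^{\nu+1/2}$ exactly when $k>\nu$. The two claims now follow from the two parts of Corollary 1. ∎

### A.4 Proof of Theorem 3

Stopping changes $W$ only on an event of arbitrarily small probability. After stopping, we may assume that
$$\mathbb E\Big(\int\phi\,dW\Big)^2\le C\,\mathbb E\int\phi^2ds \tag{6}$$
for all $\phi$ that are predictable in the relevant filtration.

(i) We have $\langle Y,e_j\rangle=\langle Y^0,e_j\rangle+\theta\lambda_j\zeta_j$. The numerator of $\hat\theta_n-\theta$ is therefore
$$\int\sum_{j\le n}\langle Y^0,e_j\rangle\phi_j\,dW .$$
The integrand is $\mathscr G_0$-measurable and has $L^2$ norm at most $\|Y^0\|_{H^r}$. Applying (6) to the integrand divided by $1+\|Y^0\|_{H^r}$ shows that the numerator is $O_{\mathbb P}(1)$.

By the product formula, the denominator is $\sum_{j\le n}\lambda_j\int\phi_j^2v\,ds$ plus an iterated integral. Two applications of (6) bound the second moment of that integral by $C\sum\lambda_j^2<\infty$. So the denominator is at least $(\inf v)\sum_{j\le n}\lambda_j-O_{\mathbb P}(1)$, which proves (i).

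(ii) Let $Y^0=\sum\lambda_j^{1/2}\eta_je_j$, where the $\eta_j$ are independent standard normal variables, independent of $(W,Z)$. This series converges in $H^r$. The path $\int g_s\,dW_s=\sum\lambda_j\zeta_je_j$ has squared Cameron–Martin norm $\sum\lambda_j\zeta_j^2$, which is almost surely finite by (6).

The argument for Theorem 2(a) therefore applies to every multiple of this path. By Girsanov's theorem, the change of measure adds a drift $\alpha v$ with $\int\alpha^2v\,ds<\infty$ almost surely. This drift is square-integrable because $v$ is bounded along each path. ∎
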